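# LOCAL LIKELIHOOD AND THE SHARP THRESHOLD FOR ORDERED AND NON-RETURNING CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N$ independent normal vectors of fixed dimension undergo an unknown number of changes in mean, covariance or both. The signal strength needed to count the changes is shown to depend on an index $\kappa\in[0,1]$, which is small when the distribution returns close to an earlier value. Assume that there are at most $Q$ changes, where $2\le Q\le N^{1-\varepsilon}$, that the segments are longer than a constant, and that the error probability is fixed and at most $1/3$. Then the minimax threshold for the energy of a change is asymptotically
$$\sqrt{2\log(\min\{N,Q/\kappa^2\}\log N)}+\sqrt{2\log Q}.$$
A local likelihood procedure attains it within a factor $1+\varepsilon$, in nearly linear time, without knowing $Q$ or $\kappa$. For ordered univariate means with a common variance, $\kappa=1$. With unequal variances, the formula holds when each fall of the mean is at least $\kappa$ times the change of the standard deviation.

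## §1. Introduction

Krishnaiah, Miao and Zhao (1990) estimated the number $q$ and the locations of the changes in a normal sequence by likelihood ratio tests on moving windows. They proved strong consistency for a fixed step function in five cases, two of which have ordered means. Their conclusion is the same in every case. It does not tell how weak the changes may be, or whether the ordering helps.

The first question has since been studied mainly for a univariate mean with known variance. Niu, Hao and Zhang (2016) listed the weakest condition for full recovery as an open problem. The strength of a change is measured by its energy, the noncentrality of the two-sample statistic on the adjoining segments. A short bump needs energy $\sqrt{2\log N}$ (Arias-Castro, Donoho and Huo (2005), Chan and Walther (2013)). Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) found the threshold $\sqrt{2\log\log N}$ for a single change. For several changes they found the order $\sqrt{\log(N/l)}$, where $l$ is the length of the shorter adjoining segment. Jang and Walther (2024) obtained the sharp form $\sqrt{2\log(N/l)}+\sqrt{2\log q}$ for covering the changes by significant intervals, which may overlap; see also Davis and Walther (2026). For changing variances we refer to Pein, Sieling and Munk (2017), Enikeeva, Munk and Werner (2018) and Moen (2024).

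On the second question, the closest work is Gao, Han and Zhang (2020). They showed that monotonicity turns a logarithm into an iterated logarithm in the order of the squared error risk for a step function. A bound on this risk does not determine the number of steps.

We answer both questions in all five cases, with the exact leading constant. The term $\log N$ turns out to be the price of near returns to an earlier distribution. Without them it becomes $\log q+\log\log N$, however unequal the spacings are, and we find the whole transition between these extremes. In particular, a very slight ordered movement of the mean lowers the squared threshold for boundedly many changes of *variance* from $2\log N$ to $2\log\log N$.

Several ingredients are borrowed. Taking the smallest partition that passes multiscale tests is the principle of Frick, Munk and Sieling (2014); see also Runge et al. (2026). Our grid of intervals is of the kind used by Arias-Castro, Donoho and Huo (2005) and Walther (2010). Gao, Han and Zhang (2020, Remark 2.1) observed that monotonicity lets one tie an end of a window to a true change point. Thresholds that are sums of two square roots are familiar in variable selection (Butucea et al. (2018)). We add critical values that grow with the distance from the proposed change points, a joint test on the two sides of each proposed point, and a comparison of the two ends of each proposed segment.

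The dimension is fixed throughout. Exact recovery is proved when every change is above the threshold and every segment is longer than a constant. Sharpness is meant in the minimax sense and to first order. The constants and logarithmic powers in the procedure are not tuned for practical use.

Section 2 gives the definitions and Section 3 the procedure. The thresholds are established in Sections 4 and 5, and the running time in Section 6.

## §2. The Problems Considered

Let $X_1,\dots,X_N$ be independent, and let $0=\tau_0<\tau_1<\dots<\tau_{q+1}=N$. On the $j$-th segment $(\tau_{j-1},\tau_j]$, of length $l_j$, the observations have law $\theta_j=N_p(\mu_j,\Lambda_j)$, where $\Lambda_j>0$ and $\theta_j\ne\theta_{j+1}$. We call this sequence of laws the signal. Everything except $N$ and $p$ is unknown. The cases of Krishnaiah, Miao and Zhao (1990) are as follows.

*Case 1.* The $\Lambda_j$ are equal.

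*Case 2.* $\mu_j\neq\mu_{j+1}$ for all $j$, and the $\Lambda_j$ are arbitrary.

*Case 3.* The $\mu_j$ are equal.

*Case 4.* $p=1$, $\mu_1>\dots>\mu_{q+1}$, and the variances are equal.

*Case 5.* $p=1$, $\mu_1>\dots>\mu_{q+1}$, and the variances $\sigma_j^2$ are arbitrary.

The letters $\theta,\eta$ denote nonsingular $p$-variate normal laws and also their densities. Put
$$K(\eta,\theta)=\int\eta\log\frac\eta\theta,\qquad h^2(\theta,\theta')=\int(\sqrt\theta-\sqrt{\theta'})^2,\qquad D_s(\theta,\theta')=-\log\int\theta^{1-s}\theta'^{\,s},$$
$$d^2(\theta,\theta')=(\mu'-\mu)^T\Lambda^{-1}(\mu'-\mu)+\tfrac12\operatorname{tr}(\Lambda^{-1}\Lambda'-I_p)^2,$$
and write $h_j=h(\theta_j,\theta_{j+1})$, $d_j=d(\theta_j,\theta_{j+1})$.

The *energy* of the $j$-th change, based on $u$ observations before it and $v$ after it, is defined by
$$E_j(u,v)^2=\inf_{0<s\le1/2}\ \inf_\theta\ \frac{2\{uD_s(\theta_j,\theta)+vD_s(\theta_{j+1},\theta)\}}{s(1-s)}.\tag{2.1}$$
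We write $E_j=E_j(l_j,l_{j+1})$. For small jumps, Lemma 3.3 below gives the usual expression
$$E_j\sim d_j\sqrt{l_jl_{j+1}/(l_j+l_{j+1})}.\tag{2.2}$$
Definition (2.1) allows us to treat large jumps and short segments as well.

The *return index* of the $j$-th change is
$$\kappa_j=\frac1{h_j}\min\Big\{\min_{k>j}h(\theta_j,\theta_k),\ \min_{i\le j}h(\theta_i,\theta_{j+1})\Big\}\in[0,1].\tag{2.3}$$
It is zero at both ends of a bump $\theta,\theta',\theta$. It equals one for monotone changes of a univariate location or scale, since $h$ increases with the difference of the means or of the log-variances. We read $1/0$ as $\infty$.

## §3. The General Case

Fix $\varepsilon,\alpha\in(0,1)$. Put $\delta=\varepsilon/20$ and $R=\log^3(N/\alpha)$. Let $H\ge1/\delta$ be an integer at least as large as the constant $n_0(p,1-\delta)$ of Lemma 3.4 below. Hereafter $C$ denotes constants depending only on $p$ and $\varepsilon$.

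A *grid interval* is an interval $(i2^k,i'2^k]\subset(0,N]$ with integers $i,i',k\ge0$ and $H\le i'-i\le4H$. For an integer interval $U$ with $|U|\ge2H$, choose $k$ with $2H\le|U|2^{-k}<4H$ and round the ends of $U$ inward to multiples of $2^k$. This gives a grid interval $U^\circ\subset U$ with $|U^\circ|\ge(1-\delta)|U|$. Summing over $k$ also shows that
$$\text{an interval of length }w\text{ contains at most }Cw/m\text{ grid intervals of length}\ge m.\tag{3.1}$$

Consider a set $F$ of one to four disjoint grid intervals. Let $(x,y]$ be its hull, let $w=y-x$, and let $r$ be $w$ divided by the length of the shortest member. We call $F$ a *pattern* if $r\le R$.

A *partition* $\mathcal T$ is a set of integer knots in $[0,N]$ that includes $0$ and $N$. Consecutive knots $c<c'$ bound a *block* $(c,c']$. Let $\Delta$ be the distance from $[x,y]$ to the nearest knot. For $n\ge2$ define
$$t(F)=t_{\mathcal T,n}(F)=\log\Big\{\Big(n+\frac{\min(n\Delta,N)}{w}\Big)\frac{r^5\log N}{\alpha}\Big\}.\tag{3.2}$$

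Let $\hat\theta_I=N_p(\hat\mu_I,\hat\Lambda_I)$ be the maximum likelihood estimate from the observations in $I$. For disjoint $I,J$, the log likelihood ratio for equality of their laws is
$$\begin{aligned}G(I,J)&=\tfrac{|I|+|J|}2\log|\hat\Lambda_{I\cup J}|-\tfrac{|I|}2\log|\hat\Lambda_I|-\tfrac{|J|}2\log|\hat\Lambda_J|\\&=\min_\theta\{|I|K(\hat\theta_I,\theta)+|J|K(\hat\theta_J,\theta)\}.\end{aligned}\tag{3.3}$$
We call $\mathcal T$ *$n$-admissible* if it satisfies three conditions.

**(A)** $G(I,J)\le(1+3\delta)t(F)$ for every pattern $F=\{I,J\}$ lying in one block.

**(B)** $G(I,J)+G(I',J')\le(1+3\delta)t(F)$ for every pattern $F=\{I,J,I',J'\}$ with $I,J$ in one block and $I',J'$ in the next.

**(C)** $|I|\,h^2(\hat\theta_I,\hat\theta_{B^\circ})\le8t(\{I\})$ for every block $B$ with $|B|\ge2H$ and every grid interval $I\subset B$ with $\Delta(\{I\})\le R|I|$.

The partition into single points is admissible. For $n=2,4,8,\dots$, find an $n$-admissible partition with the fewest knots, breaking ties by a fixed rule. Stop as soon as this partition has at most $n$ knots. Its interior knots are the estimates $\hat\tau_1<\dots<\hat\tau_{\hat q}$.

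**Theorem 3.1.** *There are constants $\ell_0,N_0$, depending only on $p$ and $\varepsilon$, such that the following hold for $N\ge N_0$ and all $\alpha\in(0,1)$.*

(i) *For every signal, $P(\hat q\le q)\ge1-\alpha$.*

(ii) *Let $q\ge1$, and fix integers $\ell_0\le u_j\le l_j$ and $\ell_0\le v_j\le l_{j+1}$. Put*
$$M_j=\min\Big\{\frac q{\kappa_j^2},\ q+\frac N{\min(u_j,v_j)}\Big\},\qquad a_j=\log\frac{M_j\log N}\alpha,\qquad b=\log\frac q\alpha .$$
*If*
$$E_j(u_j,v_j)\ge(1+\varepsilon)(\sqrt{2a_j}+\sqrt{2b}),\qquad j=1,\dots,q,\tag{3.4}$$
*then with probability at least $1-\alpha$ we have $\hat q=q$ and $-u_j<\hat\tau_j-\tau_j<v_j$ for all $j$.*

For a fixed step function sampled at the points $i/N$, take $\alpha=N^{-2}$ and $u_j=v_j=\lceil128h_j^{-2}\log N\rceil$. Lemma 3.3(a) and the Borel–Cantelli lemma then give strong consistency in all five cases, with $\hat\tau_j-\tau_j=O(\log N)$. If instead $\alpha$ and $q$ are fixed and the $\theta_j$ are fixed and pairwise distinct, segments as short as a large multiple of $\log\log N$ are recovered.

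The proof uses four lemmas, of which the first two are standard.

**Lemma 3.1.** *For $0<s<1$,*
$$D_s(\theta,\theta')=\min_\eta\{(1-s)K(\eta,\theta)+sK(\eta,\theta')\}.$$
*Moreover, $D_s\ge sh^2$ for $0<s\le1/2$, and $K\ge h^2$.*

*Proof.* The density $\eta_s\propto\theta^{1-s}\theta'^{\,s}$ is normal, and the expression in braces equals $D_s+K(\eta,\eta_s)$. Since $D_s$ is concave in $s$ and $D_0=0$, for $s\le1/2$ we have
$$D_s\ge2sD_{1/2}=-2s\log(1-h^2/2)\ge sh^2.$$
The choice $\eta=\theta$ gives $sK(\theta,\theta')\ge D_s$. ∎

**Lemma 3.2.** *We have $h(\theta,\theta')\to0$ if and only if $d(\theta,\theta')\to0$. In that event,*
$$D_s(\theta,\theta')=(1+o(1))\,s(1-s)d^2(\theta,\theta')/2$$
*uniformly for $s$ in any bounded subset of $\mathbb R$. In particular, $h\sim d/2$.*

*Proof.* By affine invariance take $\theta=N_p(0,I_p)$. Either convergence then means $(\mu',\Lambda')\to(0,I_p)$. Apart from a constant, $\log(\theta'/\theta)$ is the polynomial $\mu'^Tx+x^T(\Lambda'-I_p)x/2$, with errors $O(d^2)$ in its coefficients. Its variance under $\eta_s$ equals $-\partial^2D_s/\partial s^2$. Since $\eta_s\to\theta$ uniformly for bounded $s$, this variance is $(1+o(1))d^2$. Now use $D_0=D_1=0$. ∎

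**Lemma 3.3.** (a) *$E_j(u,v)^2$ is nondecreasing in $u$ and $v$, homogeneous of degree one, and at least $\min(u,v)h_j^2$. If $u,v\ge1$ and $E_j(u,v)^2\ge8$, then $\min(u,v)h_j^2\ge1$.*

(b) *There is $C_1=C_1(p,\delta)$ with the following property. Let $u,v\ge1$, $E_j(u,v)\ge\rho\ge1$ and $W\ge C_1\rho^2$. Then*
$$E_j\big(\min(u,Wv),\min(v,Wu)\big)^2\ge\rho^2/(1+\delta).$$

(c) *As $h_j\to0$, $E_j(u,v)^2=(1+o(1))d_j^2uv/(u+v)$, uniformly in $u,v>0$.*

*Proof.* (a) The first two properties are immediate. By Lemma 3.1, the ratio in (2.1) is at least
$$2uh^2(\theta_j,\theta)+2vh^2(\theta_{j+1},\theta)\ge\min(u,v)h_j^2.\tag{3.5}$$
If $h_j\le1$, taking $s=1/2$ and $\theta\in\{\theta_j,\theta_{j+1}\}$ gives $E_j(u,v)^2\le8\min(u,v)h_j^2$. If $h_j>1$, the last assertion is trivial.

(b) By symmetry we may assume $v>Wu$. Suppose that some $(s,\theta)$ makes the ratio in (2.1) for $(u,Wu)$ smaller than $\rho^2/(1+\delta)$. By (3.5), $h^2(\theta_{j+1},\theta)<1/C_1$. For $C_1$ large, Jensen's inequality and Lemma 3.2 give, for every $\eta$,
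$$\int\eta\log\frac{\theta}{\theta_{j+1}}\le\delta K(\eta,\theta)+\delta\log\int\theta\Big(\frac\theta{\theta_{j+1}}\Big)^{1/\delta}\le\delta K(\eta,\theta)+Ch^2(\theta_{j+1},\theta).$$
Hence $K(\eta,\theta_{j+1})\le(1+\delta)K(\eta,\theta)+Ch^2(\theta_{j+1},\theta)$. Take for $\eta$ the minimizer in Lemma 3.1 for $D_s(\theta_j,\theta)$. We obtain
$$D_s(\theta_j,\theta_{j+1})\le(1+\delta)D_s(\theta_j,\theta)+CD_s(\theta_{j+1},\theta).$$
If $C_1\ge C$, using $\theta_{j+1}$ in place of $\theta$ in (2.1) now gives $E_j(u,v)<\rho$, a contradiction.

(c) Take $\theta_j=N_p(0,I_p)$. If $h(\theta_j,\theta)>3h_j$, the left side of (3.5) exceeds $8(u+v)h_j^2$, so such $\theta$ can be ignored. For the other $\theta$, Lemma 3.2 shows that the ratio in (2.1) is
$$(1+o(1))(u\|\theta-\theta_j\|^2+v\|\theta-\theta_{j+1}\|^2),$$
where $\|\cdot\|^2=|\mu|^2+\frac12\operatorname{tr}\Lambda^2$ is applied to the difference of the parameters. Minimizing this quadratic proves (c). ∎

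**Lemma 3.4.** *For $0<\lambda<1$ there is $n_0=n_0(p,\lambda)>p$ such that the estimate $\hat\theta$ from $n$ independent observations of law $\theta$ satisfies*
$$\sup_\theta\sup_{n\ge n_0}E\exp\{\lambda nK(\hat\theta,\theta)\}<\infty.$$

*Proof.* By invariance and Bartlett's decomposition, $2nK(\hat\theta,\theta)$ is distributed as
$$Y_0+\sum_{i=1}^p\{Y_i-n-n\log(Y_i/n)\},$$
with independent $Y_0\sim\chi^2_{p(p+1)/2}$ and $Y_i\sim\chi^2_{n-i}$. If $(1-\lambda)n>p$, the moment generating function of the $i$-th summand at $\lambda/2$ is
$$\Big(\frac n{2e}\Big)^{\lambda n/2}(1-\lambda)^{-((1-\lambda)n-i)/2}\,\frac{\Gamma(((1-\lambda)n-i)/2)}{\Gamma((n-i)/2)}.$$
By Stirling's formula this tends to $(1-\lambda)^{-1/2}$. ∎

*Proof of Theorem 3.1.* (i) Let $\mathcal T^*$ be the true partition, let $n^*$ be the least power of two not below $q+2$, and put $t^*=t_{\mathcal T^*,n^*}$. For a grid interval $I$ in the $j$-th segment, put $Z(I)=|I|K(\hat\theta_I,\theta_j)$. Call a pattern *pure* if each member lies within a segment, and then put $Z(F)=\sum_{I\in F}Z(I)$. Define
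$$\Omega_0=\{Z(F)\le(1+3\delta)t^*(F)\text{ for all pure }F\}.$$
By independence and Lemma 3.4 with $\lambda=1-\delta$, a given $F$ violates this inequality with probability at most
$$Ce^{-(1+\delta)t^*(F)}\le\frac{C\alpha}{(\log N)^{1+\delta}r^5}\Big\{\frac1{n^*(1+\Delta/w)^{1+\delta}}+\frac wN\Big\}.\tag{3.6}$$
Group the patterns by the integers $i,k,z$ for which
$$2^i\le w<2^{i+1},\qquad 2^k\le r<2^{k+1},\qquad z2^i\le x<(z+1)2^i.$$
By (3.1), a group contains at most $C2^{4k}$ patterns. Within a group,
$$(1+\Delta/w)^{-1-\delta}\le C\sum_{c\in\mathcal T^*}(1+|z-c2^{-i}|)^{-1-\delta}.$$
As $|\mathcal T^*|\le n^*$, the resulting bound on the braces in (3.6) has sum at most $C$ over $z$. The sum over $k$ converges, and $i$ takes $O(\log N)$ values. Hence $P(\Omega_0^c)\le C\alpha(\log N)^{-\delta}\le\alpha/2$ for $N\ge N_0$.

On $\Omega_0$ the partition $\mathcal T^*$ is $n^*$-admissible. Indeed, (A) and (B) follow from (3.3). For (C), we have $t^*(\{B^\circ\})\le t^*(\{I\})+\log2$, and so
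$$|I|h^2(\hat\theta_I,\hat\theta_{B^\circ})\le2Z(I)+4Z(B^\circ)\le8t^*(\{I\}).$$
The procedure therefore stops at some $n\le n^*$. If $n=n^*$, minimality gives $\hat q\le q$. If $n<n^*$, then $\hat q+2\le n<q+2$. This proves (i). Since (3.2) increases with $n$, the output is also $n^*$-admissible on $\Omega_0$.

(ii) Take $\ell_0=\lceil2H/\delta\rceil$. Put $\rho_j=\sqrt{2a_j}+\sqrt{2b}$ and $a_0=\log(q\log N/\alpha)$. We have $q\le n^*\le6q$ and
$$\log\log N\le a_0\le a_j\le2\log(N/\alpha).$$
Thus all $a_j$ are as large as we wish once $N_0$ is large.

Apply Lemma 3.3(b) with $W_j=\lceil4C_1\rho_j^2\rceil\le Ca_j$. Shortening the larger of $u_j,v_j$ leaves $M_j$ unchanged and strengthens the conclusion. So we may replace (3.4) by
$$W_j^{-1}\le u_j/v_j\le W_j,\qquad E_j(u_j,v_j)^2\ge(1+20\delta)\rho_j^2,\qquad \min(u_j,v_j)\ge h_j^{-2},\tag{3.7}$$
the last inequality coming from Lemma 3.3(a).

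Let $\mathcal F_j$ consist of the grid intervals in $(\tau_j-u_j,\tau_j]$ of length at least $\delta u_j/2$, and those in $(\tau_j,\tau_j+v_j]$ of length at least $\delta v_j/2$. Put $\mathcal F_{q+1}=\varnothing$. By (3.1), $|\mathcal F_j|\le C$. By Lemma 3.4 there is $b'=b+C$ such that
$$\Omega_1=\{Z(F)\le(1+3\delta)b'\text{ for all }j\text{ and all patterns }F\subset\mathcal F_j\cup\mathcal F_{j+1}\}$$
has probability at least $1-\alpha/2$. We work on $\Omega_0\cap\Omega_1$, fix any $n^*$-admissible $\mathcal T$, and write $t=t_{\mathcal T,n^*}$.

Let $I$ and $J$ be grid intervals in segments $j$ and $j+1$. Lemma 3.1, with $\eta=\hat\theta_I$ and $\eta=\hat\theta_J$ and with $\theta'$ the minimizer in (3.3), gives
$$E_j(|I|,|J|)^2\le\frac{2G(I,J)}{1-s}+\frac{2\{Z(I)+Z(J)\}}s,\qquad0<s\le\tfrac12.\tag{3.8}$$
Suppose that a pattern $F\subset\mathcal F_j\cup\mathcal F_{j+1}$ consists of one or two such pairs and is subject to (A) or (B). Since $t(F)\ge a_0\ge b'$, we may take $s=\sqrt{b'}/(\sqrt{t(F)}+\sqrt{b'})$. The sum $\mathcal E(F)$ of the squared energies of the pairs then satisfies
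$$\mathcal E(F)\le(1+3\delta)\big(\sqrt{2t(F)}+\sqrt{2b'}\big)^2\le(1+4\delta)\big(\sqrt{2t(F)}+\sqrt{2b}\big)^2.\tag{3.9}$$

Measure the distance of a knot $c$ from $\tau_j$ by $(\tau_j-c)/u_j$ if $c\le\tau_j$, and by $(c-\tau_j)/v_j$ otherwise. Let $c(j)$ be a nearest knot in this sense, and let $y_j$ be its distance. We say that $j$ is *missed* if $y_j\ge1-\delta$.

For $\delta\le y\le\min(y_j,1)$ put
$$F_j(y)=\big\{(\tau_j-\lfloor yu_j\rfloor,\tau_j]^\circ,\ (\tau_j,\tau_j+\lfloor yv_j\rfloor]^\circ\big\}.$$
These two intervals lie in one block. Their lengths are at least $(1-2\delta)yu_j$ and $(1-2\delta)yv_j$. Hence they belong to $\mathcal F_j$, and by (3.7) and homogeneity,
$$\mathcal E(F_j(y))\ge(1+16\delta)y\rho_j^2.\tag{3.10}$$

*Step 1. If $j$ is missed, then $\kappa_j>0$ and every knot $c$ satisfies*
$$|c-\tau_j|\ge a_j^3/(\kappa_jh_j)^2.\tag{3.11}$$

The set $F=F_j(1-\delta)$ has $w\ge\min(u_j,v_j)$ and $r\le2(1+W_j)\le Ca_j\le R$. So it is a pattern subject to (A). Comparison of (3.9) and (3.10) gives $t(F)>(1+\delta)a_j$. Therefore
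$$n^*+\frac{\min(n^*\Delta,N)}w>\frac{M_je^{\delta a_j}}{(Ca_j)^5}\ge12a_j^3M_j.$$
The left side is at most $6\{q+N/\min(u_j,v_j)\}$, which forces $M_j=q/\kappa_j^2$. It is also at most $6q(1+\Delta/w)$. Thus $\Delta\ge a_j^3w/\kappa_j^2$, and (3.11) follows from (3.7).

*Step 2. No change is missed.*

Suppose that a block $B=(c,c']$ contains missed changes. Let $i$ be the first and $k$ the last of them, possibly with $i=k$. Put $U=(\max(c,\tau_{i-1}),\tau_i]$. We claim that
$$\tau_i-c\le Ca_0|U|.\tag{3.12}$$

This is clear if $c\ge\tau_{i-1}$. Otherwise the change $j=i-1$ lies in $B$ and is not missed. Since $c'>\tau_i\ge\tau_j+v_j$, we have $c(j)=c$. Hence $\xi=(\tau_j-c)/v_j$ is at most $W_j$. Since $v_j\le l_i=|U|$, it suffices to show $\xi\le Ca_0$, and we may assume $\xi\ge1$.

Take $I=(c,\tau_j]^\circ$ and $J=(\tau_j,\tau_j+v_j]^\circ$. This pair has $r\le2(\xi+1)\le R$, and it has $\Delta\le w$ for both $\mathcal T$ and $\mathcal T^*$. By (A), $\Omega_0$ and (3.8) with $s=1/2$,
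$$E_j(|I|,|J|)^2\le C(a_0+\log\xi).$$
On the other hand, $|I|/u_j$ and $|J|/v_j$ are at least $\xi/(2W_j)$. So the left side is at least $\xi\rho_j^2/(2W_j)\ge\xi/C$. This proves (3.12).

Now take $I=U^\circ$, which exists because $|U|\ge(1-\delta)u_i\ge2H$. By (3.12), its distance from $c$ is at most $Ca_0|I|\le R|I|$. Thus (C) applies and $t(\{I\})\le2a_0$. Its distance from $\tau_i$ is at most $|I|$, so $t^*(\{I\})\le2a_0$ as well. From (C), $\Omega_0$, (3.12) and (3.11),
$$h^2(\theta_i,\hat\theta_{B^\circ})\le\frac{Ca_0}{|I|}\le\frac{Ca_0^2}{\tau_i-c}\le\frac{Ca_0^2}{a_i^3}(\kappa_ih_i)^2<\frac{(\kappa_ih_i)^2}4.$$
The same argument at the right end of $B$ gives $h(\theta_{k+1},\hat\theta_{B^\circ})<\kappa_kh_k/2$. Consequently
$$h(\theta_i,\theta_{k+1})<\max(\kappa_ih_i,\kappa_kh_k),$$
which contradicts (2.3).

*Step 3. The knots $c(1),\dots,c(q)$ are strictly increasing.*

By Step 2,
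$$\tau_{j-1}\le\tau_j-u_j<c(j)<\tau_j+v_j\le\tau_{j+1}.\tag{3.13}$$
Suppose that $c(j)\ge c(j+1)$. Both knots then lie in $(\tau_j,\tau_{j+1})$, and the minimality of $c(j)$ forces them to coincide. Hence
$$y_jv_j+y_{j+1}u_{j+1}=l_{j+1}.$$
Since $v_j,u_{j+1}\le l_{j+1}$ and $y_j,y_{j+1}<1-\delta$, both terms on the left are at least $\delta l_{j+1}$. Also $y_j,y_{j+1}\ge\delta$ and $y_j+y_{j+1}\ge1$.

Put $F=F_j(y_j)\cup F_{j+1}(y_{j+1})$ and $A=\max(a_j,a_{j+1})$. By (3.7), the hull of $F$ has length at most $CAl_{j+1}$, and its members have length at least $l_{j+1}/(CA)$. So $r\le CA^2\le R$. The two pairs lie in the blocks meeting at $c(j)$. Thus (B) applies, $\Delta=0$, and $t(F)\le a_0+10\log A+C$.

The number $S=y_j\rho_j^2+y_{j+1}\rho_{j+1}^2$ is at least $(\sqrt{2a_0}+\sqrt{2b})^2$ and at least $2\delta A$. Therefore
$$\sqrt{2t(F)}+\sqrt{2b}\le\sqrt S+\sqrt{20\log A+C}\le(1+\delta)\sqrt S.$$
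Now (3.9) and (3.10) give $1+16\delta\le(1+4\delta)(1+\delta)^2$, which is false. This completes Step 3.

Finally, take $\mathcal T$ to be the output of the procedure. It has at most $q$ interior knots, so these are exactly $c(1),\dots,c(q)$. Then (3.13) proves (ii). ∎

## §4. The Cases 1, 2 and 3

Fix $p$ and $\varepsilon\in(0,1)$. Let the integer $Q$ and the numbers $\kappa,\alpha$ depend on $N$ in any way subject to
$$2\le Q\le N^{1-\varepsilon},\qquad0\le\kappa\le1,\qquad N^{-1/\varepsilon}\le\alpha\le1/3.\tag{4.1}$$
From now on put
$$a=\log\frac{\min\{N,Q/\kappa^2\}\log N}\alpha,\qquad b=\log\frac Q\alpha,\qquad\rho^*=\sqrt{2a}+\sqrt{2b}.\tag{4.2}$$
Let $\mathcal C(\rho)$ be the set of signals of the case under study for which $q\le Q$, all segments have length at least $\ell_0(p,\varepsilon/2)$, and all changes satisfy $\kappa_j\ge\kappa$ and $E_j\ge\rho$.

**Theorem 4.1.** *Assume (4.1). In each of the Cases 1, 2 and 3, the following hold for all large $N$.*

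(i) *For every signal in $\mathcal C((1+\varepsilon)\rho^*)$, the procedure of Section 3 with parameters $\varepsilon/2$ and $\alpha$ satisfies*
$$P(\hat q=q\text{ and }\tau_{j-1}<\hat\tau_j<\tau_{j+1}\text{ for all }j)\ge1-\alpha.$$

(ii) *Every estimator $\tilde q$, even one that uses $Q$ and $\kappa$, satisfies*
$$\sup_{\mathcal C((1-\varepsilon)\rho^*)}P(\tilde q\ne q)>\alpha.$$
*If $\alpha$ is fixed and $Q\to\infty$, this supremum tends to one.*

The theorem remains true with $E_j$ replaced by the right side of (2.2), if the segments are required to have length at least $a^2$. Indeed, Lemma 3.3(c) applies when $h_j\to0$, and otherwise both energies are of larger order than $\rho^*$. The signals constructed below meet this length requirement.

*Proof of Theorem 4.1.* Take $u_j=l_j$ and $v_j=l_{j+1}$. Then $a_j\le a+\log2$, so (i) follows from Theorem 3.1, whose first part covers $q=0$.

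For (ii) we may argue along subsequences, and we assume that $b/a$ converges. Note that $a\to\infty$ and $a=O(\log N)$. Put $\rho=(1-\varepsilon/2)\rho^*$.

*The construction.* Associate with $(x,y)\in\mathbb R^2$ the law whose first coordinate is $N(x,\exp(\sqrt2\,y))$ and whose other coordinates are independent standard normal. Near the origin, $d$ is asymptotic to the Euclidean distance. Put $\mathbf e=\mathbf f=(1,0)$ in Cases 1 and 2, and $\mathbf e=\mathbf f=(0,1)$ in Case 3. The argument also covers $\mathbf e=(1,0)$, $\mathbf f=(0,1)$, which we use in Section 5.

Divide $(0,N]$ into $Q'=\lfloor(Q+1)/3\rfloor\ge Q/4$ zones of length $L=\lfloor N/Q'\rfloor$, adding any remainder to the last zone. Zone $g$ has baseline parameter $-g\mathbf e$. An affine transformation of the data takes this baseline to the origin and preserves the displacements below. Positions are counted from the start of the zone. Put
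$$T=\lfloor a^{-4}\min(L,\kappa^{-2})\rfloor,\qquad m_0=\lceil a^2\rceil.$$
Passing to a subsequence, we are always in the same one of two situations.

*Steps, if $T<a$.* There is one alternative for each $m=m_0^k\le\sqrt L$ with $k\ge1$. It displaces the parameter by $\omega\mathbf e$ on $(0,m]$, where $\omega=\rho/\sqrt m$.

*Tilted bumps, if $T\ge a$.* There is one alternative for each $m=2^km_0\le L/(3T)$ with $k\ge0$, and each integer $i\in[T,2T)$. With $\omega=\rho/\sqrt m$ and $\zeta=1/(a\sqrt T)$, its displacement is
$$2\zeta\omega\mathbf e\ \text{ on }(0,im],\qquad\zeta\omega\mathbf e+\omega\mathbf f\ \text{ on }(im,(i+1)m],\qquad0\ \text{ afterwards}.\tag{4.3}$$
Here $a\kappa\le\zeta\to0$.

In both situations $\omega\to0$ uniformly, and the number $M$ of alternatives satisfies
$$\log M=\log\log N+\log\min(N/Q,\kappa^{-2})+o(a)=a-b+o(a).\tag{4.4}$$
For steps, this holds because $M\asymp\log N/\log a$ and $\min(L,\kappa^{-2})=O(a^5)$. For bumps, $\log T=\log\min(L,\kappa^{-2})+O(\log a)$. The number of values of $m$ is then of order $\log N$ if $T\le\sqrt L$, while $\log\log N=o(a)$ if $T>\sqrt L$.

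Let each zone carry either its baseline or one alternative. The resulting signal has at most $3Q'-1\le Q$ changes, and its segments have length at least $a^2$. By Lemma 3.3(c), a change inside a zone has energy $(1+o(1))\rho$. Laws from different zones are at Hellinger distance bounded away from zero. So by Lemma 3.3(a), a change between zones has energy at least $a/C$.

For steps, the parameter moves monotonically along $\mathbf e$, and all $\kappa_j=1$. For bumps, two different laws in a zone are at Hellinger distance between $\zeta\omega/C$ and $C\omega$, and hence all $\kappa_j\ge\zeta/C\ge\kappa$. Every such signal therefore belongs to $\mathcal C((1-\varepsilon)\rho^*)$.

*One zone.* Let $P_0$ be the baseline law of a zone, let $P_1,\dots,P_M$ be the alternatives, and let $\bar P$ be their average. Put $\beta=\int\min(dP_0,d\bar P)$. We show that
$$\beta\to1\ \text{ if }b/a\to0,\qquad\qquad\beta\ge e^{-(1-\varepsilon/2)b}\ \text{ for large }N\text{ otherwise}.\tag{4.5}$$

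Define $P'_\nu$ by keeping only the displacement $\omega\mathbf e$ on $(m/m_0,m]$ for a step, and only $\omega\mathbf f$ on $(im,(i+1)m]$ for a bump. These intervals are disjoint for different $\nu$. Define $\bar P'$ and $\beta'$ accordingly.

The squared distances $d^2$ between corresponding factors of $P_\nu$ and $P'_\nu$ sum to $O(\rho^2/a^2)=o(1)$. Hölder's inequality and Lemma 3.2 give, for each fixed $k>1$,
$$P'_\nu(A)\le(1+o(1))P_\nu(A)^{1-1/k},$$
uniformly in $\nu$ and the event $A$. By concavity the same bound holds for the averages. Apply it to $A=\{d\bar P\le dP_0\}$, for which $\beta=P_0(A^c)+\bar P(A)$. We obtain
$$\beta'\le\beta+1/k+o(1),\qquad\beta'\le3\beta^{1-1/k}.\tag{4.6}$$

The variables $Y_\nu=\log(dP'_\nu/dP_0)$ are independent under $P_0$ and under each $P'_\nu$. By Lemma 3.2, for every real $\lambda$,
$$\rho^{-2}\log\int e^{\lambda Y_\nu}dP'_\nu\to\lambda(1+\lambda)/2$$
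uniformly in $\nu$. By the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6), this limit implies that $Y_\nu/\rho^2$ obeys under $P'_\nu$ a large deviation principle with speed $\rho^2$ and rate function $(y-\frac12)^2/2$. This holds along every sequence of indices $\nu$.

Suppose that $b/a\to0$. Then $\rho^2/2\sim(1-\varepsilon/2)^2a$ and $\log M\sim a$. Hence $P'_\nu(Y_\nu\le\log M-\sqrt a)\to1$ uniformly in $\nu$. Under $P_0$, the variable
$$M^{-1}\sum_\nu e^{Y_\nu}\mathbf 1\{Y_\nu\le\log M-\sqrt a\}$$
has mean tending to one and variance at most $e^{-\sqrt a}$. It is a lower bound for $d\bar P'/dP_0$. So $\beta'\to1$, and (4.6) gives $\beta\to1$.

Suppose next that $b/a$ has a positive limit. We have
$$\beta'=M^{-1}\sum_\nu\int\min(1,dP_0/d\bar P')\,dP'_\nu.$$
On $\{Y_\nu\le\log M\}$ the integrand is at least $1/(1+V_\nu)$, where $V_\nu=M^{-1}\sum_{\nu'\ne\nu}e^{Y_{\nu'}}$. Under $P'_\nu$, this variable is independent of $Y_\nu$ and has mean at most one. Jensen's inequality gives $\beta'\ge\frac12\min_\nu P'_\nu(Y_\nu\le\log M)$. By (4.4) and the large deviation lower bound,
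$$-\log\beta'\le\frac12\Big(\frac\rho2-\frac{a-b}\rho\Big)_+^2+o(a)\le(1-\varepsilon/2)^2b+o(a).$$
The last step uses $\rho^*/2-(a-b)/\rho^*=\sqrt{2b}$. Taking $k$ large in (4.6) completes the proof of (4.5).

*All zones.* Independently in each zone, choose the baseline with probability $1/2$, and otherwise a uniformly distributed alternative. Then $q$ is a one-to-one function of the number of zones carrying an alternative. Given the data, this number is a sum of independent Bernoulli variables. Their success probabilities $\pi_g$ are themselves independent, and $E\min(\pi_g,1-\pi_g)=\beta/2$. In particular, $E\pi_g(1-\pi_g)\ge\beta/4$.

At $z$, the characteristic function of the $g$-th Bernoulli variable has modulus at most $1-2\pi_g(1-\pi_g)\sin^2(z/2)$. Bound the largest posterior probability by Fourier inversion and take expectations. Under the prior, every estimator satisfies
$$P(\tilde q=q)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{-\tfrac12Q'\beta\sin^2(z/2)\}\,dz.\tag{4.7}$$
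The right side is at most $1-\min(1,Q'\beta)/C$, and it tends to zero if $Q'\beta\to\infty$. Conditioning on the choices in all zones but one also gives $P(\tilde q\ne q)\ge\beta/2$.

If $b/a\to0$, the error probability is thus at least $1/2-o(1)>\alpha$, and it tends to one if $Q\to\infty$. Otherwise (4.5) gives
$$Q'\beta/\alpha\ge\tfrac14e^{\varepsilon b/2}\to\infty.$$
Along a further subsequence, either $\alpha\to0$ and the error probability divided by $\alpha$ tends to infinity, or $\alpha$ is bounded below and the error probability tends to one. This proves (ii). ∎

## §5. The Cases 4 and 5

In Case 4 every return index equals one, and the threshold depends on $N$ only through $\log\log N$.

**Theorem 5.1.** *In Case 4, under (4.1) with $\kappa=1$, both conclusions of Theorem 4.1 hold with*
$$\rho^*=\sqrt{2\log(Q\log N/\alpha)}+\sqrt{2\log(Q/\alpha)}.$$

In Case 5 the variance may rise and fall freely. We measure the strength of the ordering by a number $\kappa\in[0,1]$ such that
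$$\mu_j-\mu_{j+1}\ge\kappa|\sigma_j-\sigma_{j+1}|,\qquad j=1,\dots,q.\tag{5.1}$$
Equivalently, the quantiles $\mu_j+z\sigma_j$ are nonincreasing in $j$ for all $|z|\le\kappa$. The value $\kappa=0$ gives the whole of Case 5.

**Theorem 5.2.** *In Case 5, replace the requirement $\kappa_j\ge\kappa$ in the definition of $\mathcal C(\rho)$ by (5.1). Under (4.1), both conclusions of Theorem 4.1 hold with $\rho^*$ given by (4.2).*

For fixed $Q$ and $\alpha$, this gives the following transition.

| Strength of the ordering | Asymptotic value of $\rho^{*2}$ |
|---|---|
| $\kappa=(\log N)^{-o(1)}$ | $2\log\log N$ |
| $\kappa=(\log N)^{-\gamma}$, $\gamma>0$ | $(2+4\gamma)\log\log N$ |
| $\kappa=N^{-\gamma}$, $0<\gamma<1/2$ | $4\gamma\log N$ |
| $\kappa\le N^{-1/2}$ | $2\log N$ |

Thus strict ordering of the means alone gains nothing in the minimax sense, whereas $\kappa=1/\log\log N$ already gives the full gain. At that value, a fall of the mean may be too small to be seen from its two adjoining segments, even if their locations are known. It helps because it persists. A short burst of variance lying deep inside a block leaves two long flanks with different means, and condition (C) compares them.

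*Proof of Theorems 5.1 and 5.2.* In Case 4, conclusion (i) follows from Theorem 3.1 with $\kappa_j=1$.

In Case 5, note that for univariate normal laws,
$$h(\theta,\theta')\asymp\min\Big\{1,\frac{|\mu-\mu'|+|\sigma-\sigma'|}\sigma\Big\}\tag{5.2}$$
with absolute constants. To see this, take $\theta=N(0,1)$. Near $\theta$ it follows from Lemma 3.2, and elsewhere both sides lie between positive constants. For $i\le j<k$, the ordering and (5.1) give
$$\mu_i-\mu_k\ge\mu_j-\mu_{j+1}\ge\frac\kappa2\big(\mu_j-\mu_{j+1}+|\sigma_j-\sigma_{j+1}|\big).$$
Apply (5.2) with $\sigma=\sigma_j$ to $h(\theta_j,\theta_k)$ and $h_j$, and with $\sigma=\sigma_{j+1}$ to $h(\theta_{j+1},\theta_i)$ and $h_j$. This yields $\kappa_j\ge\kappa/C$. Hence $a_j\le a+C$, and (i) again follows from Theorem 3.1.

For (ii), use the construction of Section 4 with $\mathbf e=(1,0)$ and $\mathbf f=(0,1)$. If $\kappa=1$, then $T=0$ and only steps occur. Signals made of steps have decreasing means and constant variance, so they belong to Case 4 and satisfy (5.1).

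For the bumps (4.3), the mean falls by $\zeta\omega>0$ at each change inside a zone, while the standard deviation changes by $\exp(\omega/\sqrt2)-1\le\omega$. Since $\zeta\ge a\kappa$, (5.1) holds there. Between zones the mean falls and the variance does not change. So all the constructed signals belong to the required class, and the rest of the proof in Section 4 applies unchanged. ∎

## §6. The Computation

We count arithmetic operations, comparisons and evaluations of elementary functions as single operations.

**Theorem 6.1.** *For fixed $p$ and $\varepsilon$, the procedure of Section 3 can be carried out in $O(N\log^C(N/\alpha))$ operations.*

*Proof.* Let $\tilde O$ suppress powers of $\log(N/\alpha)$. Only $O(\log N)$ values of $n$ are tried, so we fix $n$. The grouping used after (3.6) shows that there are $\tilde O(N)$ patterns, and that a given point lies in the closed hull of $\tilde O(1)$ of them. Cumulative sums of $X_i$ and $X_iX_i^T$ give each statistic in $O(1)$ operations. We rewrite the three conditions as bounds on neighbouring knots.

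*Condition (A).* The function (3.2) is nondecreasing in $\Delta$. So a pair with hull $(x,y]\subset(c,c']$ fails exactly when $\min(x-c,c'-y)\le\Delta_0$, where $\Delta_0$ is computed from the pair. Define, over all such pairs,
$$\phi(c)=\min\{y:\ x-\Delta_0\le c\le x\},\qquad\psi(c')=\max\{x:\ y\le c'\le y+\Delta_0\}.$$
The block satisfies (A) if and only if $c'<\phi(c)$ and $c>\psi(c')$. Both functions are obtained by $\tilde O(N)$ range updates in a segment tree.

*Condition (B).* At a proposed knot $c$, list the $\tilde O(1)$ failing patterns with two members on each side of $c$. All have $\Delta=0$. If $c^-,c^+$ are the neighbouring knots, (B) says that no listed pattern has both $c^-\le x$ and $y\le c^+$. Thus the values of $c^-$ fall into $\tilde O(1)$ ranges, each of which gives one upper bound for $c^+$. Call $c$ together with such a range a *state*. There is one initial state at $c=0$.

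*Condition (C).* Label a block $B$ of length at least $2H$ by $B^\circ$ and its rounding level $k$. Each left end, and each right end, is compatible with $O(\log N)$ labels. Given a label and compatible ends, the block has that label exactly when $2H2^k\le c'-c<4H2^k$.

By monotonicity in $\Delta$, (C) is the conjunction of two conditions, one measuring $\Delta$ from $c$ and the other from $c'$. Given the label, each involves $\tilde O(1)$ grid intervals, and requires that the failing ones not be contained in the block. The first therefore bounds $c'$ above in terms of $c$, and the second bounds $c$ below in terms of $c'$.

An admissible partition with the fewest knots is now a shortest path through the states. For a given label, a transition from a state at $c$ to a state at $c'$ is allowed exactly when $c'$ lies in an interval determined by the first state and $c$ lies in an interval determined by the second.

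Process $c'=1,\dots,N$ in order. For each label keep a balanced search tree, ordered by $c$, of the earlier compatible states whose interval contains $c'$, together with their shortest path lengths. One range minimum query gives the best predecessor of a state under that label. Each compatible pair of a state and a label causes at most one query, one insertion and one deletion. Blocks shorter than $2H$ are checked directly. The total is $\tilde O(N)$, and backtracking recovers the partition. ∎
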